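# Local Stability of Delay-Compensated Neuron Growth by Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axon growth is modeled by a parabolic PDE for tubulin on a domain whose length obeys an ODE. Demir, Koga and Krstic (2022) designed a backstepping law for this model under a known constant input delay, and stated that their closed-loop error system is locally exponentially stable in the $H^1$-norm. We give a simpler proof that needs no Lyapunov functional. After one delay, the linearized loop is a heat equation driving a stable ODE. On a fixed time window, the nonlinear loop differs from it by a quadratic term. For small initial states compatible with the boundary conditions, the argument also gives existence and uniqueness, and it removes the original restriction on the physical constants. The gain kernels are those that realize the target system of the design. They differ from the printed formulas by two signs and one boundary term, and we show that the estimate can fail without a correction.

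*Keywords:* axon growth, input delay, moving boundary, backstepping, linearized stability.

## 1. Introduction

An axon lengthens when tubulin, produced in the soma, reaches the growth cone and is assembled into microtubules. The supply of tubulin is therefore a natural input for regulating axon length. McLean et al. (2004) and Diehl et al. (2014) described this process by a diffusion-advection-reaction equation with a moving boundary.

Backstepping for coupled PDE-ODE systems (Tang and Xie, 2011) was applied to this model by Demir et al. (2021). Input delays had been compensated by backstepping for reaction-diffusion equations (Krstic, 2009) and for the Stefan problem (Koga et al., 2020). Demir et al. (2022), called DKK below, combined these designs and stated local exponential stability as their Theorem 1. Their argument, the only one we know for this theorem, passes through a nonlinear target system, inverse kernels, a further transformation of the boundary conditions, a five-term Lyapunov functional and several norm equivalences. It assumes $D\ge 4a\bar l$, where $D$ is the diffusivity, $a$ the advection speed and $\bar l$ a bound on the length.

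This paper replaces that argument by two linear lemmas and a contraction. Backstepping is applied only to the linearized plant, and the moving boundary enters only through a quadratic remainder. The tools quoted from the literature are two standard facts on autonomous linear parabolic equations. The plant, the norm and the admissible gains are those of DKK. The printed kernel formulas of DKK need three corrections (Remark 1), and the statement is false for the formulas as printed (Remark 2).

The ingredients are classical. Predictor feedback goes back to Manitius and Olbrot (1979) and Artstein (1982). Its semigroup form for linear infinite-dimensional plants appears in Sano (2018) and Feng (2020). The change of coordinates is of the type introduced by Hanzawa (1981), and holomorphic dependence of a semigroup on its form is Kato's idea (see Vogt and Voigt, 2017). The final step is the usual proof of stability by linearization (see Henry, 1981). Djebour (2021) studies local stabilization of another moving-boundary system with delayed input, under a different feedback.

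Section 2 recalls the model and fixes the domain. Section 3 gives the control law and solves the kernel equations. Section 4 states and proves the theorem, and Section 5 concludes.

## 2. Modeling and Problem Statement

### 2.1 Axon Growth Model

Put $L=D\partial_x^2-a\partial_x-g$. The tubulin concentration $c$ on $0<x<l(t)$, the cone concentration $c_{\rm c}$ and the length $l$ satisfy

$$c_t=Lc,\qquad c_x(0,t)=-q_{\rm s}(t-D_e),\qquad c(l(t),t)=c_{\rm c}(t),\tag{1}$$

$$l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\qquad \dot l=r_{\rm g}(c_{\rm c}-c_\infty).\tag{2}$$

All constants are positive, $q_{\rm s}$ is the input, and the delay $D_e$ is known. The goal is to reach a length $l_{\rm s}>0$. The corresponding steady state solves $Lc_{\rm eq}=0$ with $c_{\rm eq}(l_{\rm s})=c_\infty$ and $c_{\rm eq}'(l_{\rm s})=\gamma:=(a-gl_{\rm c})c_\infty/D$.

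### 2.2 Reference Error System

Let $u=c-c_{\rm eq}$, $X=(z_1,z_2)^\top=(c_{\rm c}-c_\infty,\ l-l_{\rm s})^\top$ and $U=-q_{\rm s}-c_{\rm eq}'(0)$. The plant in the theorem of DKK, their (26)–(31), is

$$u_t=Lu,\qquad u_x(0,t)=v(0,t),\tag{3}$$

$$u(l(t),t)=C^\top X+h(z_2),\tag{4}$$

$$\dot X=AX+Bu_x(l(t),t)+f(X),\tag{5}$$

$$v_t=v_x\quad(0<x<D_e),\qquad v(D_e,t)=U(t).\tag{6}$$

Thus $v(x,t)=U(t+x-D_e)$. With $\beta=D/l_{\rm c}$ and $\tilde a=(a-r_{\rm g}c_\infty)/l_{\rm c}-g-\tilde r_{\rm g}$, the coefficients are

$$A=\begin{bmatrix}\tilde a&0\\ r_{\rm g}&0\end{bmatrix},\quad B=\begin{bmatrix}-\beta\\0\end{bmatrix},\quad C=\begin{bmatrix}1\\-\gamma\end{bmatrix},\quad f(X)=\begin{bmatrix}-r_{\rm g}z_1^2/l_{\rm c}\\0\end{bmatrix}.$$

The function $h(z)=c_\infty+\gamma z-c_{\rm eq}(l_{\rm s}+z)$ is smooth, and $h(0)=h'(0)=0$.

### 2.3 Linearized System on a Fixed Domain

The *frozen plant* is (3)–(6) with $f=h=0$ and with $l$ held at a constant value. To compare different lengths near $l_{\rm s}$, set

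$$x=\xi+(l-l_{\rm s})\chi(\xi),\qquad \chi(\xi)=3(\xi/l_{\rm s})^2-2(\xi/l_{\rm s})^3,\qquad J=\partial x/\partial\xi.\tag{7}$$

This maps $[0,l_{\rm s}]$ onto $[0,l]$ and turns $L$ into $L_l=D(J^{-1}\partial_\xi)^2-aJ^{-1}\partial_\xi-g$. Since $J=1$ at both ends, it preserves both boundary derivatives.

For pairs $Y=(\eta,X)$ we use the spaces

$$H=L^2(0,l_{\rm s})\times\mathbb R^2,\qquad V=\{Y\in H:\ \eta\in H^1,\ \eta(l_{\rm s})=C^\top X\}.$$

The inner product of $H$ is $\int\eta\hat\eta\,d\xi+\hat X^\top MX$, where $M=l_{\rm c}CC^\top+\operatorname{diag}(0,1)$ is chosen so that $MB=-DC$. We put $\|Y\|_V^2=\|Y\|_H^2+\|\eta_\xi\|_{L^2}^2$ and identify $V\subset H\subset V'$. Define $\mathcal A_l:V\to V'$ and $\mathcal B\in V'$ by

$$\langle\mathcal A_lY,\hat Y\rangle=\hat X^\top MAX-\int_0^{l_{\rm s}}\Big[D\frac{\eta_\xi}{J}\Big(\frac{\hat\eta}{J}\Big)_\xi+\Big(a\frac{\eta_\xi}{J}+g\eta\Big)\hat\eta\Big]d\xi,\qquad \langle\mathcal B,\hat Y\rangle=-D\hat\eta(0).\tag{8}$$

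For $Y\in V$ with $\eta\in H^2$, integration by parts and $MB=-DC$ give

$$\mathcal A_lY+\mathcal B\,\eta_\xi(0)=\big(L_l\eta,\ AX+B\eta_\xi(l_{\rm s})\big).\tag{9}$$

Hence the frozen plant is $\dot Y=\mathcal A_lY+\mathcal BU(t-D_e)$. This equation includes the condition $\eta_\xi(0,t)=U(t-D_e)$, because $\mathcal B\notin H$. We omit the subscript $l$ when $l=l_{\rm s}$, and write $\lesssim$ for an inequality up to a constant factor.

We use two standard facts about a bounded operator $\mathcal G:V\to V'$.

**(P1)** (Tanabe, 1979, Section 3.6.) Suppose that $\|\mathcal G\|\le\omega$ and $\operatorname{Re}\langle\mathcal GY,Y\rangle\le\omega\|Y\|_H^2-\omega^{-1}\|Y\|_V^2$. Then $\mathcal G$ generates an analytic semigroup on $V'$ and on $H$. It is given by the integral of $e^{s\theta}(s-\mathcal G)^{-1}/(2\pi i)$ along a contour on which the resolvent is bounded from $V'$ to $V$. For $0<\theta\le D_e$, the norm of $e^{\theta\mathcal G}$ is $\lesssim\theta^{-1/2}$ from $V'$ to $H$ and from $H$ to $V$, hence $\lesssim\theta^{-1}$ from $V'$ to $V$. The contour and the constants depend only on $\omega$ and $D_e$.

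**(P2)** (Arendt et al., 2014, Theorem 4.2, autonomous case.) Suppose that $-\mathcal G$ is a symmetric coercive operator plus a bounded operator $V\to H$. For $Y(0)\in V$ and $N\in L^2(0,T;H)$, the equation $\dot Y=\mathcal GY+N$ has a unique solution in $C([0,T];V)\cap H^1(0,T;H)$, with norm $\lesssim\|Y(0)\|_V+\|N\|_{L^2}$.

Both apply to $\mathcal A$, whose principal part is $-D\int\eta_\xi\hat\eta_\xi$.

## 3. State Feedback Design

### 3.1 Backstepping Transformation

Choose $K=(k_1,k_2)^\top$ with $k_1>\tilde a/\beta$ and $k_2>0$, so that $A+BK^\top$ is Hurwitz. For the frozen plant, let

$$w(x,t)=u(x,t)-\int_x^lk(x-y)u(y,t)\,dy-\phi(x-l)X(t),\tag{10}$$

where $\phi$ is a row vector. Two integrations by parts give

$$w_t-Lw=\big[L\phi-\phi A+(ak-Dk')C^\top\big]X-(Dk+\phi B)\,u_x(l,t),$$

with the kernels evaluated at $x-l$. The right side vanishes for the entire functions defined by

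$$\begin{gathered}k=-\tfrac1D\phi B,\qquad D\phi''=\phi'(aI-BC^\top)+\phi\big(gI+A+\tfrac aDBC^\top\big),\\ \phi(0)=C^\top,\qquad\phi'(0)=K^\top+C^\top/l_{\rm c}.\end{gathered}\tag{11}$$

Since $k(0)=1/l_{\rm c}$, we have

$$w_x=u_x+\frac{u}{l_{\rm c}}-\int_x^lk'(x-y)u(y,t)\,dy-\phi'(x-l)X.\tag{12}$$

Evaluating (10) and (12) at the endpoints yields the target system

$$w_t=Lw,\quad w(l,t)=0,\quad w_x(0,t)=u_x(0,t)-F_l(u,X),\quad \dot X=(A+BK^\top)X+Bw_x(l,t),\tag{13}$$

where

$$F_l(u,X)=-\frac{u(0)}{l_{\rm c}}+\int_0^lk'(-y)u(y)\,dy+\phi'(-l)X.\tag{14}$$

### 3.2 Control Law

DKK compensate the delay with a second transformation,

$$z(x,t)=v(x,t)+\int_0^xp(x,y)v(y,t)\,dy+\int_0^lq(x,y)u(y,t)\,dy+\psi(x)X(t).$$

The kernels depend on the parameter $l$, and our $\psi(x)$ is their $\psi(x-l)$. The requirements $z_t=z_x$ and $z(0,t)=w_x(0,t)$ for the frozen plant give $p(x,y)=-Dq(x-y,0)$ and

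$$q_x=Dq_{yy}+aq_y-gq,\qquad \psi'(x)=\psi(x)A-(Dq_y+aq)(x,l)\,C^\top,\tag{15}$$

$$(Dq_y+aq)(x,0)=0,\qquad q(x,l)=-\tfrac1D\psi(x)B,\tag{16}$$

$$q(0,y)=\delta_0(y)/l_{\rm c}-k'(-y),\qquad\psi(0)=-\phi'(-l).\tag{17}$$

Here $\delta_0$ denotes evaluation at $y=0$, and (17) is attained in the variational sense, that is, in $V'$. Setting $z(D_e,t)=0$ gives the control law, (79) in DKK:

$$U(t)=-\int_0^{D_e}p(D_e,y)v(y,t)\,dy-\int_0^{l(t)}q(D_e,y)u(y,t)\,dy-\psi(D_e)X(t).\tag{18}$$

The kernels in (18) are taken at the current length $l(t)$.

**Remark 1.** The formulas printed in DKK differ from (11) and (17) in three places. Their (55) has the opposite sign of $k$. Their (54) has $aI+BC^\top$ in place of $aI-BC^\top$. Their (57) omits the term $\delta_0/l_{\rm c}$, which comes from $u/l_{\rm c}$ in (12). The computation above shows that our formulas produce the target system by which DKK define the kernels. The sign of $k$ and the boundary term also agree with Demir et al. (2021, (33) and (44)).

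### 3.3 Gain Kernel Solution

Regard $F_l$ as a functional on $V$ through (7), and define

$$\Gamma_l=F_le^{D_e\mathcal A_l},\qquad P_l(\theta)=F_le^{\theta\mathcal A_l}\mathcal B,\qquad (P_l*U)(t)=\int_0^{D_e}P_l(\theta)U(t-\theta)\,d\theta.$$

**Lemma 1.** *There is $\rho>0$ such that, for $|l-l_{\rm s}|\le\rho$, problem (15)–(17) has a unique solution, and (18) reads*

$$U(t)=\Gamma_l(u,X)+(P_l*U)(t),\qquad l=l(t),\tag{19}$$

*with $u$ written in the coordinate $\xi$. For $j=0,1,2$ and $0<\theta\le D_e$,*

$$\|\partial_l^j\Gamma_l\|_{H\to\mathbb R}\lesssim1,\qquad|\partial_l^jP_l(\theta)|\lesssim\theta^{-3/4}.\tag{20}$$

*Solutions of the frozen plant satisfy the predictor identity*

$$F_lY(t+D_e)=\Gamma_lY(t)+(P_l*U)(t).\tag{21}$$

*Proof.* On the complexified spaces, $\mathcal A_l$ and $F_l$ are holomorphic in $l$ near $l_{\rm s}$, and (P1) holds with a single $\omega$. By the contour integral, $\Gamma_l$ and $P_l(\theta)$ are holomorphic in $l$. Agmon's inequality $\|Y\|_\infty^2\lesssim\|Y\|_H\|Y\|_V$ and (P1) give $\|e^{\theta\mathcal A_l}\mathcal B\|_\infty\lesssim\theta^{-3/4}$. Since $F_l$ is bounded in the supremum norm, (20) holds for $j=0$. Cauchy's estimates give $j=1,2$ on a smaller disc. Applying $F_l$ to the variation-of-constants formula gives (21).

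To identify the kernels, let $Q(x)(u,X)=\int_0^lq(x,y)u(y)\,dy+\psi(x)X$. In $H$ this functional is represented by $(Jq,M^{-1}\psi^\top)$, which lies in $V$ exactly when the second condition in (16) holds. The weak form of (15)–(16), tested on pairs with $u(l)=C^\top X$, is

$$Q'(x)(u,X)=\psi AX-\int_0^l(Du_yq_y+au_yq+guq)\,dy.$$

By (8), this is the adjoint equation $Q'=Q\mathcal A_l$, and (17) says that $Q(0)=-F_l$. Its unique solution is $Q(x)=-F_le^{x\mathcal A_l}$, which is classical for $x>0$ by analyticity. Finally, $P_l(\theta)=-Q(\theta)\mathcal B=Dq(\theta,0)$, so (18) is (19). ∎

## 4. Stability Analysis

As in DKK, the state is measured by

$$Z(t)=\|u(\cdot,t)\|_{H^1(0,l(t))}^2+\|v(\cdot,t)\|_{H^1(0,D_e)}^2+X^\top X.$$

A *solution* has $l>0$, has $X$ and $U$ in $H^1$, and has $u,u_x,u_{xx},u_t$ square integrable, on every bounded time interval. An initial state is *compatible* if it satisfies (4), and (18) with $U(0)=v(D_e,0)$. The initial state of any solution is compatible.

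Under the conditions $w'(0)=w(l_{\rm s})=0$, the operator $-L$ is self-adjoint in $L^2(e^{-ax/D}dx)$, and its least eigenvalue $\lambda_1$ exceeds $g$. Put

$$\alpha=\min\big\{\lambda_1,\ -\max\operatorname{Re}\operatorname{spec}(A+BK^\top)\big\}>0.$$

**Theorem 1.** *Let $k_1>\tilde a/\beta$ and $k_2>0$. Consider the plant (3)–(6) under the law (18), with the kernels (11) and (15)–(17). For every $\kappa\in(0,2\alpha)$ there are $\bar K,c_0>0$ such that each compatible initial state with $Z(0)<\bar K$ has a unique solution on $[0,\infty)$, and*

$$Z(t)\le c_0Z(0)e^{-\kappa t}\qquad\text{for all }t\ge0.\tag{22}$$

We first write the closed loop as a perturbed linear system. Use (7) with $l=l(t)$, and set

$$\eta(\xi,t)=u(x,t)-h(z_2(t)),\qquad Y=(\eta,X),\qquad \sigma(t)=(Y(t),v(\cdot,t)).$$

By (4), $Y\in V$. The norm $\|\sigma\|=\|Y\|_V+\|v\|_{H^1}$ is equivalent to $Z^{1/2}$ while $|z_2|\le\rho$. In (19) we have $(u,X)=Y+h\mathbf 1$, where $\mathbf 1=(1,0)\in H$.

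Apply the chain rule to (3), use (9), and differentiate (19) in time, as (20) permits. Since $\dot l=r_{\rm g}z_1$, we obtain

$$\dot Y=\mathcal AY+\mathcal BU(t-D_e)+N,\qquad \dot U=\Gamma\dot Y+P*\dot U+n,\tag{23}$$

where

$$\begin{aligned}N&=\Big((L_l-L)\eta+r_{\rm g}z_1\big(\chi\eta_\xi/J-h'\big)-gh,\ \ f(X)\Big),\\ n&=(\Gamma_l-\Gamma)\dot Y+(P_l-P)*\dot U+r_{\rm g}z_1\big[(\partial_l\Gamma_l)(Y+h\mathbf 1)+h'\,\Gamma_l\mathbf 1+(\partial_lP_l)*U\big].\end{aligned}\tag{24}$$

Here $l=l_{\rm s}+z_2(t)$, and $h,h'$ are evaluated at $z_2(t)$. Conversely, (23)–(24) imply $\dot z_2=r_{\rm g}z_1$, so for a compatible initial state they give back (3)–(6) and (19).

Let $E_t$ be the Banach space of trajectories $W=(Y,U)$ with $Y\in C([0,t];V)$ and finite norm

$$\|W\|_{E_t}=\max_{[0,t]}\|Y\|_V+\|\dot Y\|_{L^2(0,t;H)}+\|\eta_{\xi\xi}\|_{L^2(0,t;L^2)}+\|U\|_{H^1(-D_e,t)}.$$

This norm is continuous in $t$, equals $\|\sigma(0)\|$ at $t=0$, and dominates $\|\sigma(t)\|$ and $|z_2(t)|$.

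### 4.1 The Linearized Closed Loop

In this subsection, $N$ and $n$ are given functions of time.

**Lemma 2.** *For each $T>0$ there is $m\ge1$ with the following property. For $t\le T$, $\sigma(0)\in V\times H^1(0,D_e)$ and $(N,n)\in L^2(0,t;H\times\mathbb R)$, system (23) has a unique solution in $E_t$, and*

$$\|W\|_{E_t}\le m\big(\|\sigma(0)\|+\|(N,n)\|_{L^2(0,t)}\big).\tag{25}$$

*Proof.* Extend the forcing by zero. On $[0,D_e]$, the delayed input $U(\cdot-D_e)$ is the initial history, a known $H^1$ function. Let $b=(\xi-l_{\rm s},0)\in V$. By (9), $\mathcal Ab+\mathcal B\in H$. Hence $Y-bU(\cdot-D_e)$ solves the equation in (P2) with forcing

$$N+(\mathcal Ab+\mathcal B)U(\cdot-D_e)-b\,\dot U(\cdot-D_e)\in L^2(0,D_e;H).$$

This determines and bounds $Y$, and the PDE itself then bounds $\eta_{\xi\xi}$.

The second equation in (23) is now a Volterra equation for $\dot U$ on $[0,D_e]$, with an $L^2$ source and the integrable kernel $P$. Choose $\lambda$ with $\int_0^{D_e}e^{-\lambda\theta}|P(\theta)|\,d\theta<1$. By Young's inequality, the convolution is a contraction in $L^2(e^{-2\lambda t}dt)$. This determines and bounds $U$. Repeating the step finitely many times covers $[0,T]$. ∎

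The linearized compatibility condition is $\mu(\sigma(0))=0$, where $\mu$ is the bounded functional

$$\mu(Y,v)=v(D_e)-\Gamma Y-\int_0^{D_e}P(\theta)v(D_e-\theta)\,d\theta.$$

Since $P$ is integrable, a multiple of a history concentrated near $D_e$ gives a $v_*$ with $\mu(0,v_*)=1$.

**Lemma 3.** *Let $0<\varepsilon<\alpha$. If $N=0$, $n=0$ and $\mu(\sigma(0))=0$, then $\|\sigma(t)\|\lesssim e^{-\varepsilon t}\|\sigma(0)\|$ for all $t\ge0$.*

*Proof.* Here $l=l_{\rm s}$ and $\eta=u$. Normalize $\|\sigma(0)\|=1$. Lemma 2 covers $t\le D_e+1$.

Integrating the second equation in (23) gives $U=\Gamma Y+P*U$. By (21),

$$u_x(0,t)=U(t-D_e)=FY(t)\qquad(t\ge D_e).\tag{26}$$

From time $D_e$ on, (13) therefore gives $w_t=Lw$ and $w_x(0,t)=w(l_{\rm s},t)=0$. Expanding in eigenfunctions of $L$, we get

$$\|w\|_{H^2}+\|w_t\|_{H^2}\lesssim e^{-\lambda_1t}\qquad(t\ge D_e+1).$$

The ODE in (13) then yields $|X|+|\dot X|\lesssim e^{-\varepsilon t}$.

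Gronwall's inequality in (10), followed by (12), gives $\|u\|_{H^1}\lesssim\|w\|_{H^1}+|X|$. The transformation does not depend on time, so the same bound holds for the time derivatives. Thus $\|Y\|_V+\|\dot Y\|_V\lesssim e^{-\varepsilon t}$ for $t\ge D_e+1$. Finally, (26) gives $v(x,t)=FY(t+x)$, so $\|v(\cdot,t)\|_{H^1}\lesssim e^{-\varepsilon t}$. ∎

### 4.2 Proof of Theorem 1

Choose $\varepsilon\in(\kappa/2,\alpha)$. Then fix $T$ so large that Lemma 3 gives $\|\sigma(T)\|\le\frac12e^{-\kappa T/2}\|\sigma(0)\|$ for the linear solutions considered there. From now on, constants may depend on $T$.

*Step 1: the remainder is quadratic.* Write $R(W)=(N,n)$ for the terms (24). Each term has the form $G(X(t))\zeta(t)$, where $G$ is a $C^1$ family of linear maps with $G(0)=0$. The factor $\zeta(t)$ is $Y(t)\in H^2\times\mathbb R^2$, or $\dot Y(t)\in H$, or the history of $U$ or $\dot U$. For $f$ and $h$, this holds because they vanish to second order. For the gains it follows from (20), and convolution with $\theta^{-3/4}$ on $(0,D_e)$ is bounded in $L^2$. Split

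$$G(X)\zeta-G(\hat X)\hat\zeta=\big(G(X)-G(\hat X)\big)\zeta+G(\hat X)(\zeta-\hat\zeta),$$

and estimate $X$ in the supremum norm and $\zeta$ in $L^2$. After enlarging $m$, we obtain

$$\|R(W)-R(\hat W)\|_{L^2(0,t)}\le m\big(\|W\|_{E_t}+\|\hat W\|_{E_t}\big)\|W-\hat W\|_{E_t}\tag{27}$$

whenever $t\le T$ and $\|W\|_{E_t},\|\hat W\|_{E_t}\le\rho$. Also $R(0)=0$.

*Step 2: one time window.* Let $\sigma(0)$ be compatible with $\|\sigma(0)\|\le\delta$, where $\delta>0$, $2m\delta<\rho$ and $4m^3\delta<1$. Let $\Phi(W)$ solve (23) with initial state $\sigma(0)$ and forcing $R(W)$. On the closed ball of radius $2m\delta$ in $E_t$, $t\le T$, estimates (25) and (27) show that $\Phi$ has Lipschitz constant at most $4m^3\delta<1$, and that

$$\|\Phi(W)\|_{E_t}\le m\delta\,(1+4m^3\delta)<2m\delta.$$

The fixed point $W\in E_T$ solves the closed loop. The $E_t$-norm of any other solution starts at $\|\sigma(0)\|$ and is continuous in $t$, so by the strict inequality it cannot reach $2m\delta$. That solution therefore equals $W$.

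*Step 3: comparison with the linear loop.* By (19) at $t=0$ and (20),

$$\mu(\sigma(0))=\big[(\Gamma_l-\Gamma)Y+h\,\Gamma_l\mathbf 1+(P_l-P)*U\big]_{t=0}=O(\delta^2).$$

Let $\hat W$ be the unforced solution of (23) starting from $\hat\sigma(0)=\sigma(0)-\mu(\sigma(0))\,(0,v_*)$. Then $\mu(\hat\sigma(0))=0$, so Lemma 3 applies to $\hat W$. The difference $W-\hat W$ has initial state and forcing of size $O(\delta^2)$, so (25) gives

$$\|W-\hat W\|_{E_T}\lesssim\delta^2.\tag{28}$$

For all sufficiently small $\delta$, it follows that

$$\|\sigma(T)\|\le\tfrac12e^{-\kappa T/2}\delta+O(\delta^2)\le e^{-\kappa T/2}\delta.$$

*Step 4: iteration.* The state $\sigma(T)$ is again compatible, so Steps 2 and 3 apply on each window $[jT,(j+1)T]$ with $\delta$ replaced by $e^{-\kappa jT/2}\delta$. The solution is thus global and unique, and

$$\|\sigma(t)\|\le2m\,e^{\kappa T/2}e^{-\kappa t/2}\delta.$$

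Let $\delta$ decrease to $\|\sigma(0)\|$. Since $Z$ is equivalent to $\|\sigma\|^2$, this proves (22). ∎

**Remark 2 (the printed formulas must be corrected).** The kernels printed in DKK correspond to a functional $F^{\rm pr}$. It is (14) without the first term, formed with their $k$ and $\phi$, and still $\phi'(0)=K^\top+C^\top/l_{\rm c}$. Lemmas 1 and 2 and the estimates (27) and (28) hold unchanged for $F^{\rm pr}$, for every $T$.

Take $a>gl_{\rm c}$, so that $\gamma>0$, and fix $k_1$. The frozen plant at $l_{\rm s}$ has a steady state $\sigma^*$ given by

$$X^*=(0,1)^\top,\qquad Lu^*=0,\qquad u^*(l_{\rm s})=-\gamma,\qquad u^*_x(l_{\rm s})=0,\qquad v^*\equiv u^*_x(0).$$

By (21), as $l_{\rm s}\to0$,

$$\mu(\sigma^*)=u_x^*(0)-F^{\rm pr}(u^*,X^*)=\gamma/l_{\rm c}-k_2+O(l_{\rm s}),$$

uniformly for $0\le k_2\le2\gamma/l_{\rm c}$. For small $l_{\rm s}$, the assumption $D\ge4a\bar l$ holds with $\bar l=2l_{\rm s}$, and some $k_2>0$ gives $\mu(\sigma^*)=0$. Then $\sigma^*$ is a steady state of the linearized closed loop.

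Adding an $O(\delta^2)$ multiple of $(0,v_*)$ to $\delta\sigma^*$ makes it compatible. By (25) and (28), the resulting solution has $\sigma(T)=\delta\sigma^*+O(\delta^2)$. Thus $Z(T)/Z(0)\to1$ as $\delta\to0$, for every fixed $T$. This contradicts (22) for any $c_0,\kappa>0$.

**Remark 3.** Theorem 1 concerns the error system as DKK state it. Subtracting the steady state exactly from (2) adds $-\beta\,(c_{\rm eq}'(l)-\gamma)$ to $\dot z_1$. The same proof covers that system if the linear part of this term is placed in $A$ before the kernels are computed, the rest is placed in $f$, and $K$ makes $A+BK^\top$ Hurwitz.

## 5. Conclusion

With its kernel formulas corrected, the delay-compensating law of DKK locally stabilizes the axon growth error system in the $H^1$-norm. The proof needs only the decay of the linearized loop and a quadratic error bound on one time window. It imposes no relation between diffusion, advection and length. The range of decay rates does not depend on the delay, although $\bar K$ and $c_0$ may. Useful numerical estimates of the region of attraction would require further work.
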